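\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\OIC}{\mathrm{OIC}}
\newcommand{\GOIC}{\widetilde{\mathrm{OIC}}{}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{\textbf{Oracle Information Complexity and Gaussian Comparison}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information complexity of a learning algorithm is its empirical risk plus a KL penalty. The Gibbs posterior minimizes it for a given prior, and the oracle prior minimizes it for a given posterior. We ask for the value of the joint minimum. For every $[0,1]$-valued loss, hypothesis class, data distribution and sample size $n$, we show that it agrees with the value of the same problem for a Gaussian process, up to a shift of $16$ in the temperature $1/\beta$. More precisely, the largest expected generalization error of an algorithm that has a given output distribution and reveals at most $r$ nats is within $16r/n$ of its Gaussian counterpart. The order $r/n$ is optimal. At zero temperature, we find that the expected maximum of $N$ normalized sums of bounded variables is within $O(\ln N/\sqrt n)$ of the Gaussian one, with no condition on the covariance. We also determine when the joint minimum is attained without looking at the data, and derive an Occam factor for the oracle prior.
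\end{abstract}

\tableofcontents

\section{Introduction}
PAC-Bayesian and mutual information bounds both charge a learning algorithm for its dependence on the training sample. Banerjee and Mont\'ufar \cite{BM} derive the two kinds of bound from one inequality of Zhang \cite{Zhang}, and organize them around a regularized empirical risk, the \emph{information complexity}. They recall two ways of making it small. One can fix the prior and pass to the Gibbs posterior, or fix the posterior and pass to the oracle prior. We study what happens when one does both.

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a distribution $\mu$ on $\cZ$, let $\cW$ be a hypothesis space, and let $\ell\colon\cW\times\cZ\to[0,1]$ be a loss. We write $L_\mu(w)=\E[\ell(w,Z)]$ for the true risk, $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$ for the empirical risk, and $\g(w,S)=L_\mu(w)-L_S(w)$ for the generalization error. An algorithm is a Markov kernel $P_{W|S}$. For a prior $Q$ and $\beta>0$, the expected \emph{optimal information complexity} is
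\begin{equation}\label{eq:OIC}
\OIC^\beta(Q):=\inf_{P_{W|S}}\Big\{\E[L_S(W)]+\frac{1}{n\beta}D(P_{W|S}\|Q|P_S)\Big\}.
\end{equation}
Minimizing over the prior as well gives the \emph{oracle information complexity}
\begin{equation}\label{eq:oracle}
\OIC^\beta_\star:=\inf_Q\OIC^\beta(Q)=\inf_{P_{W|S}}\Big\{\E[L_S(W)]+\frac{I(S;W)}{n\beta}\Big\}.
\end{equation}
Xu and Raginsky \cite{XR} wrote down the objective in \eqref{eq:oracle} and relaxed it to \eqref{eq:OIC}, since it depends on $\mu$. Its value describes the best possible exchange of information for fit in a given learning problem. What is this value, and which features of the problem does it depend on?

A natural guess is that only the means and covariances of the losses matter, so that $L_S$ may be replaced by a Gaussian process. Without the information penalty the guess is false. Let $\mu$ be atomless, let $\cW$ consist of the finite subsets of $\cZ$, and put $\ell(w,z)=\mathbf 1\{z\notin w\}$. All covariances vanish, yet empirical risk minimization has generalization error one. We show that charging a fixed price per nat removes this obstruction, together with every other non-Gaussian effect, at every sample size.

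\paragraph{Summary of contributions.}
Our starting point is Theorem~\ref{thm:shift}, which compares the free energy of a sum of independent bounded vectors with that of a Gaussian vector. It has no additive error, only a shift in temperature. Theorem~\ref{thm:MI} uses it to identify the best mutual information bound for a given problem, up to $16I(S;W)/n$. Corollaries~\ref{cor:max} and~\ref{cor:VC} give Gaussian approximations of expected maxima over finite and VC classes, and Proposition~\ref{prop:sharp} shows that the error in Theorem~\ref{thm:MI} has the right order. Theorem~\ref{thm:OIC} answers the question above. Propositions~\ref{prop:central} and~\ref{prop:occam} relate the answer to the central condition and to the Occam factor.

\section{Preliminaries}
All spaces are standard Borel, $\ell$ is jointly measurable, and information is measured in nats. We use the identity
\begin{equation}\label{eq:golden}
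D(P_{W|S}\|Q|P_S)=I(S;W)+D(P_W\|Q)
\end{equation}
and the Donsker--Varadhan inequality $\E_P f\le D(P\|Q)+\ln\E_Q e^f$. For $x\in\R^N$, put $\osc(x)=\max_w x_w-\min_w x_w$. For a symmetric matrix $B$, put $B[u,v]=u^\top Bv$ and $B[v]=B[v,v]$.

Let $Q$ be a distribution with full support on $\{1,\dots,N\}$. The \emph{free energy} at temperature $T>0$ is
\begin{equation}\label{eq:F}
F_T(x):=T\ln\sum_wQ_we^{x_w/T}=\max_P\big\{\langle P,x\rangle-T\,D(P\|Q)\big\},
\end{equation}
and $F_0(x):=\max_wx_w$. By the variational formula, $F_T$ is nonincreasing in $T$ and
\begin{equation}\label{eq:subadd}
F_{T+T'}(x+y)\le F_T(x)+F_{T'}(y).
\end{equation}

We need two known facts. The first is the Sudakov--Fernique inequality, in the smooth form given by its interpolation proof.
\begin{lemma}[\cite{ChatterjeeSF}]\label{lem:SF}
If $G,G'$ are centered Gaussian vectors with $\E(G_w-G_{w'})^2\le\E(G'_w-G'_{w'})^2$ for all $w,w'$, then $\E F_T(a+G)\le\E F_T(a+G')$ for all $a\in\R^N$ and $T\ge0$.
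\end{lemma}
The second is a variational formula for the variance.
\begin{lemma}[\cite{HS,CFM}]\label{lem:HS}
Let $\nu$ have probability density $e^{-V}$ on $\R^N$, where $V$ is smooth and $\nabla^2V\succeq\mathrm{Id}$. For every smooth $\phi\in L^2(\nu)$,
\[
\Var_\nu(\phi)=\sup_{u\in C_c^\infty}\E_\nu\Big[2\langle\nabla\phi,\nabla u\rangle-\|\nabla^2u\|_{\mathrm{HS}}^2-\nabla^2V[\nabla u]\Big].
\]
\end{lemma}
Indeed, let $\mathcal Lu=\operatorname{tr}\nabla^2u-\langle\nabla V,\nabla u\rangle$. Integration by parts turns the expectation into $\Var_\nu(\phi)-\E_\nu(\phi-\E_\nu\phi+\mathcal Lu)^2$, and the functions $\mathcal Lu$ are dense among the centered functions in $L^2(\nu)$ \cite{CFM}.

The proofs of all remaining statements are in Appendix~\ref{sec:proofs}.

\section{Every bounded problem is almost Gaussian}
\subsection{The temperature shift inequality}\label{sec:shift}
\begin{theorem}\label{thm:shift}
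Let $h_1,\dots,h_n$ be independent, centered, bounded random vectors in $\R^N$ with $\osc(h_i)\le b$. Let $X=\sum_ih_i$, and let $G$ be a centered Gaussian vector with the same covariance as $X$. Then for every $Q$, every $a\in\R^N$ and every $T\ge6b$,
\begin{equation}\label{eq:sandwich}
\E F_{T+2b}(a+X)\le\E F_T(a+G)\le\E F_{T-2b}(a+X).
\end{equation}
Consequently, for every $T\ge0$,
\begin{equation}\label{eq:shift}
\E F_{T+8b}(a+X)\le\E F_T(a+G)\quad\text{and}\quad\E F_{T+8b}(a+G)\le\E F_T(a+X).
\end{equation}
\end{theorem}
The shift does not depend on $n$, $N$, $Q$ or the covariance, and the summands need not be identically distributed.

The proof replaces the summands by Gaussians one at a time and rests on two observations. First, let $\Phi$ be a Gaussian average of $F_T$. Its gradient $p$ is a probability vector whose entries are log-concave functions. Log-concavity bounds each $\partial_v^2p_w$ from above. Since these numbers sum to zero, it also bounds the sum of their absolute values, and we get
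\begin{equation}\label{eq:third}
|\partial_v^3\Phi|\le\osc(v)\sum_w\frac{(\partial_vp_w)^2}{p_w}.
\end{equation}
The error of one replacement is thus controlled by a Fisher information. Second, moving the new summand by its own score changes $\Phi$ by this same Fisher information. The move can be charged to a small change in temperature, so that no error is left to accumulate.

\subsection{The best mutual information bound for a given problem}\label{sec:MI}
\begin{definition}
A \emph{field} on $\cW$ is a jointly measurable function $X(w)=X(w,\omega)$ of $w$ and a random element $\omega$, such that $\E X(w)=0$ for all $w$ and $\sup_w\E e^{\lambda X(w)}<\infty$ for all $\lambda\in\R$. For a distribution $Q$ on $\cW$ and $0\le r<\infty$, let
\[
\Gamma_X(Q,r):=\sup\big\{\E[X(W,\omega)]:\ P_{W|\omega}\text{ such that }P_W=Q,\ I(\omega;W)\le r\big\}.
\]
\end{definition}
The generalization error is a field with $\omega=S$. The number $\Gamma_\g(Q,r)$ is the smallest bound on $\E[\g(W,S)]$ that is valid for all algorithms with output distribution $Q$ and information at most $r$.

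Its Gaussian counterpart is the centered Gaussian field $G$ with
\[
\E[G(w)G(w')]=\Cov\big(\ell(w,Z),\ell(w',Z)\big).
\]
Concretely, let $(e_j)$ be an orthonormal basis of $L^2(\mu)$, let $\omega=(\xi_j)$ be independent standard normal variables, and put $G(w)=\sum_j\langle L_\mu(w)-\ell(w,\cdot),e_j\rangle\xi_j$, with the value zero where the series diverges. Note that $\Gamma_G$ does not depend on $n$.

\begin{theorem}\label{thm:MI}
For every $[0,1]$-valued loss and all $\mu$, $n$, $Q$ and $r$,
\[
\Big|\Gamma_\g(Q,r)-\frac{\Gamma_G(Q,r)}{\sqrt n}\Big|\le\frac{16\,r}{n}.
\]
\end{theorem}
If $\Var\ell(w,Z)\le\sigma^2$ for all $w$, then $\Gamma_G(Q,r)\le\sqrt{2\sigma^2r}$, and we recover the form $\sqrt{2\sigma^2I(S;W)/n}+cI(S;W)/n$ of the sub-gamma bound in \cite[\S3.1]{BM}. Any sharper upper or lower bound for the Gaussian field also transfers to the sample, with its leading constant unchanged. For instance, Lemma~\ref{lem:SF} becomes a comparison principle for learning problems.

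\begin{corollary}\label{cor:slepian}
Let $(\ell,\mu)$ and $(\ell',\mu')$ be two problems with $[0,1]$-valued losses on the same $\cW$, with generalization errors $\g$ and $\g'$. Suppose that for all $w,w'$,
\[
\Var_\mu[\ell(w,Z)-\ell(w',Z)]\le\Var_{\mu'}[\ell'(w,Z)-\ell'(w',Z)].
\]
Then $\Gamma_\g(Q,r)\le\Gamma_{\g'}(Q,r)+32r/n$ for all $Q$ and $r$.
\end{corollary}

\subsection{Sharpening classical comparisons of maxima}\label{sec:max}
For uniform $Q$ we have $F_T\ge F_0-T\ln N$. Taking $T=0$ in \eqref{eq:shift} therefore gives the following.
\begin{corollary}\label{cor:max}
In the setting of Theorem~\ref{thm:shift},
\[
\big|\E\max_w(a_w+X_w)-\E\max_w(a_w+G_w)\big|\le8b\ln N.
\]
\end{corollary}
For example, the Rademacher and Gaussian averages of any $N$ vectors in $[-1,1]^n$ differ by at most $16\ln N$, although both may be of order $\sqrt{n\ln N}$. Discretization extends the result to VC classes.
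\begin{corollary}\label{cor:VC}
Let $\cW$ be countable, and suppose that the functions $\ell(w,\cdot)$ are $\{0,1\}$-valued and have VC dimension $d$, where $1\le d\le n$. Then, with an absolute constant $C$,
\[
\Big|\E\sup_w\g(w,S)-\frac{\E\sup_wG(w)}{\sqrt n}\Big|\le C\,\frac dn\ln\frac{en}{d}.
\]
\end{corollary}
Errors of the order allowed by Corollary~\ref{cor:max} do occur, with either sign.
\begin{proposition}\label{prop:sharp}
For all $1\le k\le n$ there are two problems with $\{0,1\}$-valued loss and $2^k$ hypotheses in which $\E\max_w\g(w,S)-\E\max_wG(w)/\sqrt n$ is, respectively, at least $k/(70n)$ and at most $-k/(70n)$.
\end{proposition}
On $N$ hypotheses, $\sup_Q\Gamma_X(Q,\ln N)=\E\max_wX(w)$. Hence the order $r/n$ in Theorem~\ref{thm:MI} cannot be improved in either direction.

\begin{remark}[Related work]
Replacing summands one at a time in $F_T$ is Lindeberg's method, as used by Carmona and Hu \cite{CH} and Chatterjee \cite{Chatterjee}. It compares the two sums at equal temperatures, with an error of order $nb^3/T^2$. For maxima this gives $bn^{1/3}(\ln N)^{2/3}$, or $bn^{1/4}(\ln N)^{3/4}$ when third moments vanish; see also \cite{Sharma}. Both exceed $b\ln N$ whenever $\ln N<n$. For instance, for random $K$-SAT with $\alpha$ clauses per variable, Panchenko \cite{Panchenko} compares the optimum with a Gaussian one up to $O(\alpha^{1/3})$ per variable, whereas Corollary~\ref{cor:max} gives $O(1)$. High-dimensional central limit theorems \cite{CCK,CCKK,CCKo} approximate the whole law of the maximum, which we do not do. Those known to us reach the rate $n^{-1/2}$, up to logarithms, only under conditions on the covariance.

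The best mutual information bound is formulated as a rate-distortion problem in \cite{Masiha}, and upper bounds by chaining appear in \cite{AAV}. The quantity $\Gamma_G$ is an information-constrained transport value \cite{BWO}, which Liu \cite{Liu} characterizes up to constant factors by a rate-distortion integral. The log-concavity of the $p_w$ is an instance of Pr\'ekopa's theorem \cite{Prekopa}, familiar in the theory of discrete choice \cite{CN}. We have not seen it used to obtain \eqref{eq:third}.
\end{remark}

\section{Information complexity minimization with the oracle prior}\label{sec:ICM}
Define $\GOIC^\beta(Q)$ and $\GOIC^\beta_\star$ as in \eqref{eq:OIC} and \eqref{eq:oracle}, for algorithms that observe the Gaussian variables $\omega$ in place of $S$ and have empirical risk
\[
\tilde L(w):=L_\mu(w)-G(w)/\sqrt n.
\]
All infima run over algorithms whose penalty is finite.
\begin{theorem}\label{thm:OIC}
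Let $\beta>0$ and $1/\beta'=1/\beta+16$. For every $[0,1]$-valued loss and all $\mu$ and $n$,
\[
\GOIC^\beta_\star\le\OIC^{\beta'}_\star\qquad\text{and}\qquad\OIC^\beta_\star\le\GOIC^{\beta'}_\star.
\]
If the two infima at $\beta$ are attained by algorithms with mutual information $I$ and $\tilde I$, respectively, then
\[
-\frac{16\,I}{n}\le\OIC^\beta_\star-\GOIC^\beta_\star\le\frac{16\,\tilde I}{n}.
\]
The same statements hold for $\OIC^\beta(Q)$ and $\GOIC^\beta(Q)$, for every prior $Q$.
\end{theorem}
Thus, when $1/\beta>16$, the oracle information complexity lies between the Gaussian values at the temperatures $1/\beta\pm16$. The equal-temperature Lindeberg bound is of order $\beta^2$ here, and does not decrease with $n$.

\subsection{The central condition}
Suppose that $w^*$ minimizes the true risk. Always returning $w^*$ reveals no information, so $\OIC^\beta_\star\le L_\mu(w^*)$. The zero-rate optimality condition of rate-distortion theory \cite{Berger} tells us when looking at the data can do better.
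\begin{proposition}\label{prop:central}
For every $n$, we have $\OIC^\beta_\star=L_\mu(w^*)$ if and only if
\begin{equation}\label{eq:central}
\E\, e^{-\beta(\ell(w,Z)-\ell(w^*,Z))}\le1\quad\text{for all }w,
\end{equation}
and $\GOIC^\beta_\star=L_\mu(w^*)$ if and only if
\begin{equation}\label{eq:bernstein}
\beta\Var[\ell(w,Z)-\ell(w^*,Z)]\le2\big(L_\mu(w)-L_\mu(w^*)\big)\quad\text{for all }w.
\end{equation}
\end{proposition}
These are the strong central condition and the Bernstein condition. Their known equivalence for bounded losses, up to constants \cite{vanErven}, is therefore the case of Theorem~\ref{thm:OIC} in which the optimal algorithm reveals nothing.

\subsection{An oracle Occam factor}
Past this threshold, the Gaussian problem can be solved in closed form when it is quadratic.
\begin{proposition}\label{prop:occam}
Let $\cW\subseteq\R^k$, $H\succ0$ and $\Sigma\succeq0$. Suppose that for all $w,w'$,
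\[
L_\mu(w)-L_\mu(w^*)\ge\tfrac12H[w-w^*],\qquad\Var[\ell(w,Z)-\ell(w',Z)]\le\Sigma[w-w'].
\]
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $H^{-1}\Sigma$, and let $1/\beta'=1/\beta+16$. Then for every $n$,
\[
\OIC^{\beta'}_\star\ge L_\mu(w^*)-\frac1{2n\beta}\sum_{i:\,\beta\lambda_i>1}\big(\beta\lambda_i-1-\ln(\beta\lambda_i)\big).
\]
The right-hand side is the exact oracle value at $\beta$ for the Gaussian risk $L_\mu(w^*)+\frac12H[w-w^*]-\langle w-w^*,\zeta\rangle/\sqrt n$ on $\R^k$, where $\zeta\sim\mathcal N(0,\Sigma)$. It is attained there with mutual information $\frac12\sum_{\beta\lambda_i>1}\ln(\beta\lambda_i)$.
\end{proposition}
For a fixed Gaussian prior of precision $\lambda$, the log-Occam term in \cite[\S5.3]{BM} is $\frac12\ln\det(\mathrm{Id}+n\beta H/\lambda)$, which grows with the sample size and the curvature. In the quadratic model its oracle counterpart, $\frac12\sum_{\beta\lambda_i>1}\ln(\beta\lambda_i)$, is independent of $n$ and invariant under linear reparameterization. It also decreases with the curvature. The oracle prior already knows $w^*$, so information is spent only in directions where the noise is large compared with the curvature.

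\section{Discussion}
For bounded losses, the exchange between fit and information is governed by the true risks and the covariances of the losses, up to $16/n$ per nat. No entropy condition on the class is needed, since the information of the algorithm takes its place. Our results concern expectations, and we have not optimized the constants. We leave open the best constant in Theorem~\ref{thm:shift} and its correct form for unbounded losses. The oracle problem depends on $\mu$, so its value is a benchmark for methods that learn a prior from data, such as those discussed in \cite{BM}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section \ref{sec:shift}}
Fix $Q$ and $0<\beta\le1/6$. A \emph{potential} is a function
\[
\Phi(x)=\E F_{1/\beta}(x+M\xi),
\]
where $M\in\R^{N\times N}$ is arbitrary and $\xi$ is standard normal in $\R^N$. Its derivatives of each positive order are bounded, which justifies the differentiations below.

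Let $\rho=\nabla F_{1/\beta}(x+M\xi)$ be the vector of Gibbs weights. Then $p:=\nabla\Phi(x)=\E\rho$ is a positive probability vector. Since $\partial_v\rho_w=\beta\rho_w(v_w-\langle\rho,v\rangle)$,
\begin{equation}\label{eq:score}
|\partial_v\ln\rho_w|\le\beta\osc(v),\qquad|\partial_v\ln p_w|\le\beta\osc(v).
\end{equation}
Define the score operator $A$ by $(Av)_w=\partial_v\ln p_w$, and put $\langle u,v\rangle_p=\sum_wp_wu_wv_w$. Then
\[
\langle u,Av\rangle_p=\nabla^2\Phi[u,v]=\beta\,\E\Cov_\rho(u,v).
\]
Hence $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$, with spectrum in $[0,\beta]$. Finally, put
\[
\cI[v]:=\|Av\|_p^2,\qquad B_w:=-p_w\nabla^2\ln p_w.
\]
Direct differentiation and $\sum_wp_w=1$ give
\begin{equation}\label{eq:split}
\partial_v^2p_w=p_w(Av)_w^2-B_w[v],\qquad\sum_wB_w[v]=\cI[v].
\end{equation}

\begin{lemma}\label{lem:curv}
For every potential and all $x,y,w$,
\[
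0\preceq B_w(x+y)\preceq e^{2\beta\osc(y)}B_w(x).
\]
Consequently \eqref{eq:third} holds, and with all derivatives taken at $x$,
\begin{equation}\label{eq:taylor}
\big|\Phi(x+v)-\Phi(x)-\langle p,v\rangle-\tfrac12\langle v,Av\rangle_p\big|\le\tfrac16\osc(v)\,e^{2\beta\osc(v)}\,\cI[v].
\end{equation}
\end{lemma}
\begin{proof}
Write $\rho_w=e^{-U(x+M\xi)}$, so that $\nabla^2U[v]=\beta^2\Var_\rho(v)$. Let $\nu$ be the law of $\xi$ reweighted by $\rho_w/p_w$. Then
\[
-\partial_v^2\ln p_w=\E_\nu\nabla^2U[v]-\Var_\nu(\partial_vU).
\]
Apply Lemma~\ref{lem:HS} with $\phi(\xi)=\partial_vU(x+M\xi)$. Here $\nabla\phi=M^\top\nabla^2U\,v$ and $\nabla^2V=\mathrm{Id}+M^\top\nabla^2U\,M$. Completing the square and multiplying by $p_w$, we get
\[
B_w[v]=\inf_{u\in C_c^\infty}\E\Big[\rho_w\Big(\beta^2\Var_\rho\big(v-M\nabla u(\xi)\big)+|\nabla u(\xi)|^2+\|\nabla^2u(\xi)\|_{\mathrm{HS}}^2\Big)\Big].
\]
This is nonnegative, and it depends on $x$ only through $\rho$. By \eqref{eq:score}, replacing $x$ by $x+y$ multiplies every entry of $\rho$ by at most $e^{\beta\osc(y)}$. The same is then true of $\Var_\rho(z)=\min_c\sum_{w'}\rho_{w'}(z_{w'}-c)^2$. This proves the first claim.

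By \eqref{eq:split}, $\partial_v^3\Phi=\sum_wv_w\,p_w(Av)_w^2-\sum_wv_wB_w[v]$. Both sums weight the entries of $v$ by nonnegative numbers with total $\cI[v]$, which gives \eqref{eq:third}. Summing the first claim over $w$ shows that $\cI[v]$ grows by a factor of at most $e^{2\beta\osc(v)}$ on the segment from $x$ to $x+v$. Taylor's theorem now gives \eqref{eq:taylor}.
\end{proof}

In the next two lemmas, $h$ is a centered random vector with $\osc(h)\le1$ and $\|h\|_\infty\le1$, and $G$ is centered Gaussian with the same covariance. We put
\[
\Delta:=\E\,\partial_h^2,\qquad\Phi_t(x):=\E\Phi(x+\sqrt t\,G),\qquad s:=Ah,\qquad J:=\E\|s\|_p^2.
\]
The vector $s$ is centered, and $|s_w|\le\beta$ by \eqref{eq:score}. Since $\osc(G)$ may grow with $N$, the Gaussian step needs its own estimate.

\begin{lemma}\label{lem:gauss}
At every $x$, we have $|\Phi_1-\Phi-\frac12\Delta\Phi|\le J/8$. Moreover, $q:=\nabla\Phi_1(x)$ satisfies $q_w\le e^{\beta^2/2}p_w$.
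\end{lemma}
\begin{proof}
Each $\Phi_t$ is a potential, and $\partial_t\Phi_t=\frac12\Delta\Phi_t$. In this proof $p,A,B_w,s$ refer to $\Phi_t$. Put $j_w=p_w\E s_w^2$ and $m_w=\E B_w[h]\ge0$. By \eqref{eq:split},
\[
\Delta p_w=j_w-m_w,\qquad\sum_wj_w=\sum_wm_w=:J_t,\qquad J_0=J.
\]

Let $y=\E[\theta h]$ for a random variable $\theta$ with $|\theta|\le1$. By convexity, $\osc(y)\le1$ and $B_w[y]\le m_w$. The Cauchy--Schwarz inequality then gives $\E|B_w[y,h]|\le m_w$. Lemma~\ref{lem:curv} implies $|\partial_ym_w|\le2\beta m_w$, and
\[
|\partial_yj_w|=\big|(Ay)_w\,j_w-2\,\E\big[s_wB_w[y,h]\big]\big|\le\beta j_w+2\beta m_w.
\]
Therefore
\begin{equation}\label{eq:fourth}
\big|\E[\theta\,\partial_h\Delta p_w]\big|=|\partial_y\Delta p_w|\le\beta(j_w+4m_w).
\end{equation}

We have $\Delta^2\Phi_t=\sum_w\E[h_w\,\partial_h\Delta p_w]$. Taking $\theta=h_w$ in \eqref{eq:fourth} gives $|\Delta^2\Phi_t|\le5\beta J_t$. Next, differentiate $j_w=\E(\partial_hp_w)^2/p_w$ in $t$, and take $\theta=s_w/\beta$, frozen at the point under consideration:
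\[
\partial_tj_w=\E[s_w\,\partial_h\Delta p_w]-\tfrac12(\E s_w^2)\,\Delta p_w\le\beta^2(j_w+4m_w)+\tfrac12\beta^2m_w.
\]
Thus $\partial_tJ_t\le6\beta^2J_t$. Since $\partial_t^2\Phi_t=\frac14\Delta^2\Phi_t$, Taylor's theorem in $t$ yields
\[
|\Phi_1-\Phi-\tfrac12\Delta\Phi|\le\tfrac58\beta e^{6\beta^2}J\le\tfrac5{48}e^{1/6}J\le J/8.
\]
The last claim follows from $\partial_t\ln p_w\le j_w/(2p_w)\le\beta^2/2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $q=\nabla\Phi_1(x)$ and $\eta=2\,\E\ln\sum_wq_we^{s_w/2}$. Then
\[
\E\Phi(x+h-s)+\eta\ \le\ \Phi_1(x)\ \le\ \E\Phi(x+h+s)-\eta.
\]
\end{lemma}
\begin{proof}
Let $v=h\pm s$. This vector is centered, $\osc(v)\le1+2\beta\le\frac43$, and $\|Av\|_p=\|s\pm As\|_p\le\frac76\|s\|_p$. The expected remainder in \eqref{eq:taylor} is therefore at most $\frac16\cdot\frac43e^{4/9}\cdot\frac{49}{36}J\le J/2$. By self-adjointness of $A$,
\[
\tfrac12\E\langle v,Av\rangle_p=\tfrac12\Delta\Phi\pm J+\tfrac12\E\langle s,As\rangle_p,
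\]
and the last term lies in $[0,J/12]$. Together with Lemma~\ref{lem:gauss}, this gives
\[
\pm\big(\E\Phi(x+h\pm s)-\Phi_1(x)\big)\ge\big(1-\tfrac12-\tfrac1{12}-\tfrac18\big)J=\tfrac7{24}J.
\]
On the other hand, $\ln z\le z-1$, $\E s_w=0$ and $|s_w|\le\frac16$ imply
\[
\eta\le2\sum_wq_w\,\E\big[e^{s_w/2}-1-s_w/2\big]\le\tfrac14e^{1/12}\sum_wq_w\E s_w^2\le\tfrac14e^{1/12+1/72}J\le\tfrac7{24}J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
By scaling, assume $b=1$. Subtract from each $h_i$, and from $G$, its first coordinate times $(1,\dots,1)$. This changes none of the expectations and keeps the two covariances equal, so we may also assume $\|h_i\|_\infty\le1$.

Let $\beta=1/T\le1/6$. Let $G_1,\dots,G_n$ be independent centered Gaussian vectors with the covariances of $h_1,\dots,h_n$. For $0\le i\le n$, define the potential $\Phi^i(x)=\E F_T(x+G_{i+1}+\dots+G_n)$, and put
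\[
\Psi_i^-(x)=\inf_y\big\{\Phi^i(x-y)+F_2(y)\big\},\qquad\Psi_i^+(x)=\sup_y\big\{\Phi^i(x+y)-F_2(y)\big\}.
\]
Both $\Phi^i$ and $F_2$ differ from $F_0$ by bounded functions. Hence $\Psi_i^\pm$ are finite, and they are Lipschitz because $\Phi^i$ is.

\emph{The extrema are attained.} Both objectives are unchanged when a constant is added to all entries of $y$. The first is at least $\osc(y)$ minus a constant, so its infimum is attained. For the second, given $y$, let $q=\nabla\Phi^i(x+y)$ and $y'_w=2\ln(q_w/Q_w)$. Then $F_2(y')=0$, and convexity of $\Phi^i$ and \eqref{eq:F} give
\[
\Phi^i(x+y')-F_2(y')\ge\Phi^i(x+y)+2D(q\|Q)-\langle q,y\rangle\ge\Phi^i(x+y)-F_2(y).
\]
By \eqref{eq:score}, $\osc(y')\le c+4\beta\osc(y)\le c+\frac23\osc(y)$, where $c$ does not depend on $y$. Iterating $y\mapsto y'$, we may restrict the supremum to $\osc(y)\le3c+1$. This set is compact modulo constants.

\emph{One step.} Fix $x$ and a sign, and let $y$ attain $\Psi^\pm_{i-1}(x)$. Stationarity gives $\nabla F_2(y)=\nabla\Phi^{i-1}(x\pm y)=:q$. For every vector $s$ we then have
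\[
F_2(y+s)=F_2(y)+2\ln\sum_wq_we^{s_w/2}.
\]
Apply Lemma~\ref{lem:step} at the point $x\pm y$, with $\Phi=\Phi^i$ and $h=h_i$, so that $\Phi_1=\Phi^{i-1}$. Using $y+s$ as a candidate in the definition of $\Psi_i^\pm(x+h_i)$, we obtain, for the respective sign,
\begin{align*}
\E\Psi_i^-(x+h_i)&\le\E\Phi^i(x-y+h_i-s)+\eta+F_2(y)\le\Psi_{i-1}^-(x),\\
\E\Psi_i^+(x+h_i)&\ge\E\Phi^i(x+y+h_i+s)-\eta-F_2(y)\ge\Psi_{i-1}^+(x).
\end{align*}

\emph{Conclusion.} By independence and induction on $i$,
\[
\E\Psi_n^-(a+X)\le\Psi_0^-(a)\le\Phi^0(a)\le\Psi_0^+(a)\le\E\Psi_n^+(a+X),
\]
where the two middle inequalities come from the candidate $y=0$. We have $\Phi^0(a)=\E F_T(a+G)$ and $\Phi^n=F_T$. By \eqref{eq:subadd}, $\Psi_n^-\ge F_{T+2}$ and $\Psi_n^+\le F_{T-2}$. This proves \eqref{eq:sandwich}. For \eqref{eq:shift}, apply \eqref{eq:sandwich} at $T+6b$ and use monotonicity in the temperature.
\end{proof}

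\subsection{Proofs for Section \ref{sec:MI}}
\begin{lemma}\label{lem:transfer}
Let $X,Y$ be fields on $\cW$ and let $c\ge0$. Suppose that $\E F_{T+c}(a+X)\le\E F_T(a+Y)$ for every finitely supported $Q$, every function $a$ on its support, and every $T\ge0$. Then $\Gamma_X(Q,r)\le\Gamma_Y(Q,r)+cr$ for all $Q$ and $r$.
\end{lemma}
\begin{proof}
Both sides vanish for $r=0$, so let $r>0$. Suppose first that $Q$ has finite support, and consider only kernels into that support. Let
\[
\varphi(q,r')=\sup\big\{\E Y(W):\ P_W=q,\ D(P_{W|\omega}\|Q|P_\omega)\le r'\big\}.
\]
This function is concave, nondecreasing in $r'$, and bounded above. It is nonnegative when $D(q\|Q)\le r'$, and hence finite near $(Q,r)$. So it has a supergradient $(-a,T)$ at that point, with $T\ge0$. By \eqref{eq:golden}, $\varphi(Q,r)=\Gamma_Y(Q,r)$. Every kernel therefore satisfies
\[
\E[a(W)+Y(W)]-T\,D(P_{W|\omega}\|Q|P_\omega)\le\Gamma_Y(Q,r)+\E_Qa-Tr.
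\]
By \eqref{eq:F}, the maximum of the left-hand side is $\E F_T(a+Y)$. Using \eqref{eq:F} again, and then the assumption,
\[
\Gamma_X(Q,r)+\E_Qa-(T+c)r\le\E F_{T+c}(a+X)\le\Gamma_Y(Q,r)+\E_Qa-Tr.
\]
This is the claim for finitely supported $Q$.

For general $Q$, choose $w_1,w_2,\dots$ so that the pairs $(X(w_j),Y(w_j))$ are dense in $\{(X(w),Y(w)):w\in\cW\}\subset L^2\times L^2$. Let $\tau_m(w)$ be the nearest of $w_1,\dots,w_m$ to $w$ in this distance, with ties broken by index. Let $Q_m$ be the image of $Q$ under $\tau_m$, and put $\varepsilon_m(w)=X(w)-X(\tau_m(w))$.

For each $w$, $\varepsilon_m(w)\to0$ in $L^2$. The moment condition on a field gives uniform integrability, so $\E_{Q\otimes P_\omega}e^{\lambda|\varepsilon_m|}\to1$ for every $\lambda>0$. By the Donsker--Varadhan inequality, $\E|\varepsilon_m(W)|\le(r+o(1))/\lambda$, uniformly over the kernels admissible for $(Q,r)$. As $\lambda$ is arbitrary, $\E|\varepsilon_m(W)|\to0$ uniformly.

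If $W$ is admissible for $(Q,r)$, then $\tau_m(W)$ is admissible for $(Q_m,r)$. Every $W_m$ admissible for $(Q_m,r)$ arises in this way, by drawing $W$ from $Q$ conditioned on $\tau_m=W_m$. Hence $\Gamma_X(Q_m,r)\to\Gamma_X(Q,r)$. The same holds for $Y$, and we pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
On a finite set of hypotheses, $\g(\cdot,S)$ is the sum of the independent centered vectors $(L_\mu-\ell(\cdot,Z_i))/n$, each of oscillation at most $2/n$. It has the covariance of $G/\sqrt n$. By \eqref{eq:shift}, Lemma~\ref{lem:transfer} applies to these two fields in either order, with $c=16/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slepian}]
Lemmas~\ref{lem:SF} and~\ref{lem:transfer}, with $c=0$, give $\Gamma_G\le\Gamma_{G'}$ for the two Gaussian fields. Now apply Theorem~\ref{thm:MI} to each problem.
\end{proof}

\subsection{Proofs for Section \ref{sec:max}}
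\begin{proof}[Proof of Corollary~\ref{cor:VC}]
The standard estimates used here can be found in \cite{BLM}. Let $K=d\ln(en/d)$, and let $C$ denote absolute constants. By Haussler's bound, the class has $\epsilon$-nets in $L^1(\mu)$ of size at most $e(d+1)(2e/\epsilon)^d$. Take $\epsilon=d/n$, and let $\tau(w)$ be a nearest net point. On the net, Corollary~\ref{cor:max} gives an error of at most $CK/n$. It remains to bound the two discretization errors.

The variance of $G(w)-G(w')$ is at most the $L^1(\mu)$ distance between the two losses. Dudley's entropy integral therefore gives
\[
\E\sup_w|G(w)-G(\tau(w))|\le C\int_0^{\sqrt{d/n}}\sqrt{d\ln(e/u)}\,\mathrm du\le CK/\sqrt n.
\]
For the sample, let $\delta_w=\ell(w,\cdot)-\ell(\tau(w),\cdot)$ and $m=\E\sup_w\sum_i|\delta_w(Z_i)|$. By Sauer's lemma, each of the families $\{\delta_w\}$ and $\{|\delta_w|\}$ has at most $e^{2K}$ restrictions to $S$. Since $\delta_w^2=|\delta_w|$, symmetrization and the sub-Gaussian maximal inequality give
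\[
\E\sup_\phi\Big|\sum_i\big(\phi(Z_i)-\E\phi\big)\Big|\le C\sqrt{Km}
\]
over either family. The second family yields $m\le d+C\sqrt{Km}$, so $m\le CK$. The first then yields $\E\sup_w|\g(w,S)-\g(\tau(w),S)|\le CK/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\cZ=\{0,\dots,k\}$, with $\mu(j)=\lambda/n$ for $j\ge1$, where $0<\lambda<1$. Let $\cW=\{0,1\}^k$, $\ell(w,j)=w_j$ and $\ell(w,0)=0$. If $j$ occurs $n_j$ times in $S$, then $n\,\g(w,S)=\sum_jw_j(\lambda-n_j)$. Likewise $\sqrt n\,G(w)=\sum_jw_j\zeta_j$, where each $\zeta_j$ is centered Gaussian with variance $\lambda(1-\lambda/n)$. Both maxima are sums of positive parts, so the difference in question is
\[
\frac kn\bigg[\lambda\Big(1-\frac\lambda n\Big)^n-\sqrt{\frac{\lambda(1-\lambda/n)}{2\pi}}\bigg].
\]
For $\lambda=\frac12$, the inequality $(1-\frac1{2n})^{n-1/2}\ge e^{-1/2}$ shows that the bracket is at least $(e^{-1/2}-\pi^{-1/2})/\sqrt8>\frac1{70}$. For $\lambda=\frac1{25}$, it is at most $0.04-\sqrt{0.0384/(2\pi)}<-\frac1{70}$.
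\end{proof}

\subsection{Proofs for Section \ref{sec:ICM}}
\begin{proof}[Proof of Theorem~\ref{thm:OIC}]
Group the algorithms by their output distribution $Q'$ and their information. By \eqref{eq:golden},
\[
\OIC^\beta(Q)=\inf_{Q',\,r}\Big\{\E_{Q'}L_\mu-\Gamma_\g(Q',r)+\frac{r+D(Q'\|Q)}{n\beta}\Big\}.
\]
The formula for $\GOIC^\beta(Q)$ has $\Gamma_G/\sqrt n$ in place of $\Gamma_\g$, and the formulas for the oracle values omit $D(Q'\|Q)$. By Theorem~\ref{thm:MI}, the two objectives differ by at most $16r/n$ at each $(Q',r)$. This is exactly what is added by passing from $\beta$ to $\beta'$, which proves the first pair of inequalities. For the second pair, evaluate each objective at the minimizer of the other.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:central}]
Let $R_w=\exp\{n\beta(L_S(w^*)-L_S(w))\}$. By independence, \eqref{eq:central} says that $\E R_w\le1$ for all $w$. In that case the Donsker--Varadhan inequality gives $n\beta\,\E[L_S(w^*)-L_S(W)]\le I(S;W)$ for every algorithm. Hence $\OIC^\beta_\star=L_\mu(w^*)$.

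If instead $\E R_w>1$ for some $w$, let $Q$ put mass $\epsilon$ on $w$ and $1-\epsilon$ on $w^*$. By \eqref{eq:F},
\[
\OIC^\beta(Q)=L_\mu(w^*)-\frac1{n\beta}\E\ln\big(1+\epsilon(R_w-1)\big).
\]
As $\epsilon\downarrow0$, the expectation divided by $\epsilon$ increases to $\E R_w-1>0$. Hence $\OIC^\beta_\star<L_\mu(w^*)$. The same argument applies to $\tilde L$, where the condition $\E R_w\le1$ is \eqref{eq:bernstein}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occam}]
The first assumption makes $\cW$ bounded, so $Y(w)=\langle w-w^*,\zeta\rangle$ is a field on $\cW$. By the second assumption and Lemmas~\ref{lem:SF} and~\ref{lem:transfer}, $\Gamma_G\le\Gamma_Y$. Theorem~\ref{thm:OIC} and the formula in its proof now show that $\OIC^{\beta'}_\star$ is at least the oracle value at $\beta$ of the stated quadratic risk on $\cW$. Enlarging $\cW$ to $\R^k$ can only lower that value.

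To compute it, put $v=\sqrt n\,H^{1/2}(W-w^*)$ and $\zeta'=H^{-1/2}\zeta$. The covariance of $\zeta'$ has eigenvalues $\lambda_i$, and the objective equals
\[
L_\mu(w^*)+\frac1n\Big(\tfrac12\E|v-\zeta'|^2+\beta^{-1}I(\zeta';v)-\tfrac12\sum_i\lambda_i\Big).
\]
By the rate-distortion function of a Gaussian vector \cite{Berger}, the minimum of the first two terms in parentheses is
\[
\sum_{i:\,\lambda_i>0}\ \min_{0<D_i\le\lambda_i}\Big\{\frac{D_i}2+\frac1{2\beta}\ln\frac{\lambda_i}{D_i}\Big\},
\]
and it is attained with information $\frac12\sum_i\ln(\lambda_i/D_i)$. The minimizers are $D_i=\min\{\lambda_i,1/\beta\}$, which gives both claims.
\end{proof}

\end{document}
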